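# Optimal estimation and selection of scalar effects in high-dimensional partially functional linear regression with discretely observed curves

Claude

*Autonomous unpublished manuscript*

## Summary

We study the regression of a scalar response on several functional predictors and an ultrahigh-dimensional vector of scalar covariates, when each curve is recorded with noise at $m\ge2$ random times. We determine the minimax rate for the sparse scalar coefficient and the order of the smallest signal that permits exact selection. One polynomial-time algorithm attains both, with unknown eigenfunctions and no spacing condition on the eigenvalues. Discrete sampling adds a confounding term to each of the familiar linear-model rates. For estimation, this term grows with the sparsity and the dimension only up to an explicit cap. For selection, it does not involve the sparsity. In sufficiently high dimensions, two measurements per curve give the same rates as complete trajectories.

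*Some key words:* Functional data; Measurement error; Minimax rate; Principal components; Sparse design; Variable selection.

## 1. Introduction

Partially functional linear regression combines the functional linear model (Hall & Horowitz, 2007) with ordinary covariates (Shin, 2009). Kong et al. (2016) allowed a fixed number of curves and $p$ scalar covariates, $q$ of them active, with $p$ far larger than the sample size $n$. Their main theorem concerns penalized least squares on $s_n$ principal components per curve. It provides a local minimizer with the correct zero pattern and squared error $O_p\{(q+s_n)/n\}$. It requires $q=o(n^{1/2})$, squared signals much larger than $\{q+s_n+(\log p)^2\}/n$, and $m\gg n^{5/4}$ measurements per curve, so that presmoothing errors are negligible.

Later work has followed two lines. The first sharpens the rates in high dimensions. Lv et al. (2023) obtained the linear-model rate for the scalar coefficient when the curve is completely observed. Wang et al. (2022) and Zhang & Lei (2023) studied optimal prediction with mixed covariates, and Guo et al. (2023) studied selection among many complete curves. The second line treats discrete sampling of one curve, without scalar covariates (Yao et al., 2005; Zhou et al., 2023). If the eigenvalues decay as $k^{-a}$ and the slope coefficients as $k^{-b}$, the minimax prediction rate found by Yan & Yao (2026a,b) is
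$$
n^{-h/(h+1)}+(nm)^{-h/(h+a+1)},\qquad h=a+2b-1. \tag{1}
$$

These results do not say how discrete sampling affects a high-dimensional scalar coefficient. A scalar covariate may be correlated with high-order components of a curve, which a few noisy measurements barely reveal. Its effect is then hard to separate from that of the curve.

We quantify this confounding up to constant factors. Write $\Lambda(q,p)=q\log(ep/q)$ and $k_n=(nm)^{1/(h+a+1)}$. We show that the minimax squared error for the scalar coefficient has order
$$
R_n(q,p)=\frac{\Lambda(q,p)}{n}+\left\{\frac{\Lambda(q\wedge k_n,\;p\wedge k_n)}{nm}\right\}^{h/(h+a)}. \tag{2}
$$
Under a mild restriction on $q$, the critical signal $\tau_n$ for exact selection is given by
$$
\tau_n^2=R_n(1,p)=\frac{\log(ep)}{n}+\left[\frac{\log\{e(p\wedge k_n)\}}{nm}\right]^{h/(h+a)}. \tag{3}
$$
The first terms are those of the linear model (Wainwright, 2009; Raskutti et al., 2011). The cap $k_n$ in the second terms arises because $s$ components of a curve can be strongly correlated with only $O(s)$ well-conditioned covariates. After selection, the slope functions can be estimated at rate (1), with no term in $p$ or $q$.

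Section 2 describes the estimator, §3 lists the conditions and §4 states the results. The lemmas and proofs occupy §§5–7.

## 2. Regularized estimation from discretely observed curves

### 2·1. Model

To simplify sample splitting, suppose that there are $2n$ independent and identically distributed subjects, with
$$
Y_i=\sum_{j=1}^d\int_0^1X_{ij}(t)\beta_j(t)\,dt+z_i^{\mathrm T}\gamma_0+\epsilon_i,\qquad W_{ijl}=X_{ij}(T_{ijl})+e_{ijl}\quad(l=1,\ldots,m).
$$
We observe $Y_i$, $z_i\in\mathbb R^p$ and the pairs $(T_{ijl},W_{ijl})$. The covariates and errors have mean zero, and the times are uniform on $[0,1]$. All times and errors are mutually independent and independent of the covariates. The number $d$ is fixed, while $p$, $q$ and $m\ge2$ may vary with $n$. We write $m=\infty$ for completely observed curves; the second terms in (1)–(3) are then zero.

Let $K_j$ be the covariance operator of $X_{ij}$, with eigenvalues $w_{j1}\ge w_{j2}\ge\cdots$ and eigenfunctions $\phi_{jk}$. We use $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$ for the $L^2$ or operator norm. Put $\|f\|_{K_j}^2=\langle f,K_jf\rangle$ and $\|V\|_{\psi_2}=\inf\{c:E\exp(V^2/c^2)\le2\}$. The constants $a,b,\kappa,C_0$ below are those of §3.

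### 2·2. Principal components

Given a truncation level $s$, put $r=ds$ and $M=\lceil s^{h/(2\kappa+2)}\rceil$. Let $\mathcal V_M$ consist of the functions that are linear on each of $M$ equal subintervals, and let $\Pi_M$ be the projection onto $\mathcal V_M$.

Split $\{1,\ldots,m\}$ into sets $I_1,I_2$, each of size at least $m/3$, and define
$$
U^{(v)}_{ij}(f)=|I_v|^{-1}\sum_{l\in I_v}W_{ijl}f(T_{ijl})\qquad(v=1,2).
$$
If $m=\infty$, put $U^{(v)}_{ij}(f)=\langle X_{ij},f\rangle$. Let $\hat X^{(v)}_{ij}\in\mathcal V_M$ represent this linear functional on $\mathcal V_M$, and set
$$
\hat K_j=\frac1{2n}\sum_{i=n+1}^{2n}\big(\hat X^{(1)}_{ij}\otimes\hat X^{(2)}_{ij}+\hat X^{(2)}_{ij}\otimes\hat X^{(1)}_{ij}\big).
$$
This is a split version of the pooled off-diagonal estimators of Yao et al. (2005) and Yan & Yao (2026b). Denote its $s$ leading eigenpairs by $(\hat w_{jk},\hat\phi_{jk})$. If fewer than $s$ eigenvalues are positive, all estimates are set to zero.

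A vector $\theta=(\theta_1,\ldots,\theta_d)\in\mathbb R^r$ encodes the slopes
$$
f_j(\theta)=\sum_{k=1}^s\theta_{jk}\hat w_{jk}^{-1/2}\hat\phi_{jk}.
$$

### 2·3. Algorithm

From subjects $1,\ldots,n$, form the response vector $Y$, the $n\times p$ covariate matrix $Z$, and the $n\times r$ matrices $\Xi_v$ with entries $\hat w_{jk}^{-1/2}U^{(v)}_{ij}(\hat\phi_{jk})$. With $D_v=(\Xi_v,Z)$ and $\eta=(\theta,\gamma)$, define
$$
\Psi(\eta)=n^{-1}D_1^{\mathrm T}(Y-D_2\eta).
$$
One half of the measurements thus serves as an instrument for the other, a classical device (Fuller, 1987).

Put $\alpha=1/(2C_0)$, $\omega=1/(16C_0^2)$ and $\ell=\lceil\omega^{-2}\rceil$. We use two maps, both of which leave $\theta$ unchanged. The map $\mathcal T_\lambda$ replaces each entry $x$ of $\gamma$ by
$$
\operatorname{sgn}(x)\min\{|x|,(1+\omega)(|x|-\lambda)_+\}.
$$
The map $\mathcal H$ keeps the $\ell q$ entries of $\gamma$ of largest magnitude and sets any others to zero. Starting from $\eta^{(0)}=0$, iterate
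$$
\eta^{(t)}=\mathcal H\big[\mathcal T_\lambda\{\eta^{(t-1)}+\alpha\Psi(\eta^{(t-1)})\}\big],
$$
and let $\hat\gamma$ be the scalar part after $t_n=\lceil(\log n)^2\rceil$ steps.

The ingredients are iterative hard thresholding (Blumensath & Davies, 2009) with an enlarged support (Jain et al., 2014), and firm shrinkage (Gao & Bruce, 1997; Zhang, 2010). Loh & Wainwright (2012) used bias-corrected gradients for noisy covariates. Treating an oracle estimator as a fixed point of the algorithm follows Fan et al. (2014).

## 3. Regularity conditions

Fix $C_0\ge1$, $\kappa\in\{1,2\}$ and $a\ge2\kappa$. Write $\Lambda=\Lambda(q,p)$, where $1\le q\le p$. The following conditions apply to all $j,k,M$.

(A1) The eigenvalues satisfy $C_0^{-1}k^{-a}\le w_{jk}\le C_0k^{-a}$.

(A2) The curves satisfy $\|(I-\Pi_M)K_j^{1/2}\|\le C_0M^{-\kappa}$.

(A3) The slopes are $\beta_j=\sum_kb_{jk}\phi_{jk}$ with $|b_{jk}|\le C_0k^{-b}$, where $b>1+(4-\kappa)a/2$.

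(A4) The support $S_0$ of $\gamma_0$ has at most $q$ elements, $|\gamma_0|\le n$, and $\Lambda(\log n)^2\le n$.

(B1) The variables $\epsilon_i$, $e_{ijl}$ and $\sup_t|X_{ij}(t)|$ have $\psi_2$-norm at most $C_0$.

(B2) Let $V=\sum_j\langle X_{ij},f_j\rangle+z_i^{\mathrm T}x$ and $\nu^2=\sum_j\|f_j\|^2_{K_j}+|x|^2$. Then $\|V\|_{\psi_2}^2\le C_0\nu^2$ for all $f_j$ and $x$, and $E(V^2)\ge\nu^2/C_0$ whenever $x$ has at most $3\ell q$ nonzero entries.

For selection only, we add one condition.

(A5) The sparsity satisfies $\Lambda\log n=o\{(nm)^{h/(h+a)}\}$.

Since $h>3a$, condition (A5) holds for every $m\ge2$ if $\Lambda\le n^{3/4}$. It follows from (A4) if $m\ge n^{a/h}$.

Condition (A2) holds with $\kappa=2$ when $E\|X_{ij}''\|^2$ is bounded, as in Kong et al. (2016). Then (A3) asks for $b>a+1$, whereas their truncation conditions force $b>a+3/2$. The case $\kappa=1$ covers Brownian motion. The inequality $a\ge2\kappa$ is no restriction, because (A2) implies $w_{j,2M+1}\le C_0^2M^{-2\kappa}$.

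The two sets of conditions are not nested. We use random observation times, two-sided eigenvalue decay in place of spacing, and jointly sub-Gaussian covariates. We also bound the smallest eigenvalue on all sparse sets. Kong et al. (2016) need this only on the true support, because they assert the existence of a good local minimizer rather than identify it.

## 4. Asymptotic properties

The upper bounds hold along every sequence of distributions satisfying the conditions, and hence uniformly. Write $R_n=R_n(q,p)$.

**Theorem 1.** *Assume (A1)–(A4), (B1) and (B2). Take $s=\lfloor R_n^{-1/h}\rfloor$ and $\lambda=0$. Then, for any sequence $2\le m\le\infty$,*
$$
|\hat\gamma-\gamma_0|^2=O_p(R_n).
$$

**Theorem 2.** *Assume (A1)–(A5), (B1) and (B2). Take $s=\lfloor\tau_n^{-2/h}\rfloor$ and $\lambda=\lambda_n$, where $\lambda_n/\tau_n\to\infty$. If $\min_{l\in S_0}|\gamma_{0l}|\ge(2+\omega^{-1})\lambda_n$, then*
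$$
\mathrm{pr}\{\operatorname{sgn}(\hat\gamma)=\operatorname{sgn}(\gamma_0)\}\to1.
$$

Neither order can be improved. Let $\mathcal P$ be the class of distributions defined by (A1)–(A4), (B1) and (B2).

**Theorem 3.** *Let $C_0$ exceed a constant depending only on $a$, and let $n\ge3$ and $\Lambda(\log n)^2\le n$. There is $c>0$, depending only on $a$ and $b$, such that the following hold for all $2\le m\le\infty$.*

*(a) Every estimator $\tilde\gamma$ satisfies $\sup_{\mathcal P}\mathrm{pr}(|\tilde\gamma-\gamma_0|^2\ge cR_n)\ge1/80$.*

*(b) If $p\ge2$, then for every selector $\tilde S$ some distribution in $\mathcal P$ has $\min_{l\in S_0}|\gamma_{0l}|\ge c\tau_n$ and $\mathrm{pr}(\tilde S\ne S_0)\ge1/20$.*

*Both statements hold within a Gaussian submodel in which the joint law of the covariates is known and $\mathrm{cov}(z_i)=I$.*

Refitting gives separate oracle rates for the two parts of the model.

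**Corollary 1.** *Under the conditions of Theorem 2, retain only the selected scalar covariates.*

*(a) The estimator of Theorem 1, applied to these covariates, has squared error*
$$
O_p\big[q/n+\{(q\wedge k_n)/(nm)\}^{h/(h+a)}\big].
$$

*(b) Take $s=\lfloor n^{1/(h+1)}\wedge k_n\rfloor$, solve the linear equations $\Psi(\hat\theta,\gamma)=0$ in the reduced model, and put $\hat\beta_j=f_j(\hat\theta)$. Then $\sum_j\|\hat\beta_j-\beta_j\|^2_{K_j}=O_p(r_n^2)$, where $r_n^2$ is the rate (1).*

*(c) If $r_n\ll\lambda_n'\ll\min_{j:\beta_j\ne0}\|\beta_j\|_{K_j}$, then $\{j:|\hat\theta_j|>\lambda'_n\}=\{j:\beta_j\ne0\}$ with probability tending to one.*

For comparison with Kong et al. (2016), suppose that $m\ge n^{a/h}$; the exponent is below $1/3$. The second terms in (2) and (3) are then no larger than the first. Exact selection needs only squared signals much larger than $\log(ep)/n$, and $q$ may be nearly linear in $n$. The joint bound $(q+s_n)/n$ is replaced by $q/n$ for the scalar coefficient and $n^{-h/(h+1)}$ for the slopes.

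For smaller $m$, the second term in (2) increases from $(nm)^{-h/(h+a)}$ at $p=q=1$ to the discretization term in (1) at $q\ge k_n$. When $m=2$, the selection threshold has the same order as for complete curves if and only if
$$
\log p\gtrsim n^{a/(h+a)}(\log n)^{h/(h+a)}.
$$
This holds, for example, when $\log p\ge n^{1/4}$.

The tuning uses $a,b,\kappa,C_0$ and the bound $q$. We do not address adaptation to these quantities, or the selection threshold when (A5) fails.

## 5. Auxiliary lemmas

Throughout §§5–6 we assume (A1)–(A4), (B1) and (B2), and let $s\to\infty$ with $s^h\le n$. Constants $c,C$ depend only on $a,b,d,C_0$. Put
$$
\delta=s^{-h/2},\qquad\chi=s^a/m.
$$
We have $h>4a+1$ and $a\ge2$ if $\kappa=1$, while $h>3a+1$ and $a\ge4$ if $\kappa=2$. In both cases
$$
h>2a+5,\quad s\le n^{1/9},\quad s^a\le n^{1/3},\quad M\le2n^{1/4},\quad Ms^{2a+2}\le2s^h. \tag{4}
$$

Lemma 1 shows that the estimated principal subspace approximates the slope well, although individual eigenfunctions need not be identifiable.

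**Lemma 1.** *(a) With probability tending to one, for all $\theta$ and $j$,*
$$
|\theta_j|^2/2\le\|f_j(\theta)\|_{K_j}^2\le2|\theta_j|^2,\qquad\|f_j(\theta)\|^2\le Cs^a|\theta_j|^2.
$$
*(b) There is a vector $\theta^*$, depending on the data only through subjects $n+1,\ldots,2n$, such that $\|f_j(\theta^*)-\beta_j\|_{K_j}=O_p(\delta)$ and $\mathrm{pr}\{\|f_j(\theta^*)\|_\infty\le C\}\to1$ for every $j$.*

Let $\Xi$ be the unobserved $n\times r$ matrix with entries $\hat w_{jk}^{-1/2}\langle X_{ij},\hat\phi_{jk}\rangle$. Put $D=(\Xi,Z)$ and $N_v=\Xi_v-\Xi$, and denote the rows of $N_v$ by $N_{vi}^{\mathrm T}$. Then
$$
Y=\Xi_2\theta^*+Z\gamma_0+u+\rho,\qquad u=\epsilon-N_2\theta^*,\qquad\rho_i=\sum_j\langle X_{ij},\beta_j-f_j(\theta^*)\rangle, \tag{5}
$$
and $|\rho|^2=O_p(n\delta^2)$ by Lemma 1.

Let $\mathcal F$ be generated by subjects $n+1,\ldots,2n$ and by all the $X_{ij}$ and $z_i$. Put $\sigma_i=1+\max_j\sup_t|X_{ij}(t)|$. A set $S$ of columns of $D$ is *admissible* if it contains all columns of $\Xi$ and at most $3\ell q$ columns of $Z$. Let $\mathcal Y$ be the union of the column spaces of $D_S$ over admissible $S$.

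**Lemma 2.** *With probability tending to one, the following hold.*

*(a) For every admissible $S$, the eigenvalues of $D_S^{\mathrm T}D_S/n$ lie in $[c,C]$, and $\|I-\alpha D_S^{\mathrm T}D_S/n\|\le1-7\omega/2$.*

*(b) We have $\max_i\sigma_i^2\le C\log n$, $\sum_i\sigma_i^4\le Cn$, and $\sum_i\sigma_i^2y_i^2\le C|y|^2$ for every $y\in\mathcal Y$.*

*(c) If $s^h\log(ep)\le n$, then $\|Z_J\|^2\le Cn$ for every set $J$ of at most $r^3$ columns.*

The events in Lemmas 1 and 2 belong to $\mathcal F$, and we work on them from now on. Lemma 3 compares the sampling noise with a Gaussian vector, and Lemma 4 describes the iteration. Let $G\sim N(0,I_r)$ be independent of everything else, and let $E_G$ denote expectation over $G$ alone.

**Lemma 3.** *We have $E(\|N_v\|^2\mid\mathcal F)=O_p(n\chi)$. Suppose further that $y\in\mathbb R^n$ is independent of $N_v$ given $\mathcal F$, with $\sum_i\sigma_i^2y_i^2=O_p(n)$ and $\max_i|y_i|=O_p(\log n)$. Then every $\mathcal F$-measurable seminorm $\Phi$ on $\mathbb R^r$ satisfies*
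$$
\Phi(N_v^{\mathrm T}y/n)^2=O_p\big[(\chi/n)E_G\{\Phi(G)^2\}\big].
$$

**Lemma 4.** *Suppose that $\chi\Lambda\log n=o(n)$, and put $\hat\Gamma=D_1^{\mathrm T}D_2/n$. With probability tending to one, $\|I-\alpha\hat\Gamma_{SS}\|\le1-3\omega$ for all admissible $S$. On this event, every $\eta^\circ$ with at most $q$ nonzero scalar entries satisfies, for all $t$,*
$$
|\eta^{(t)}-\eta^\circ|\le(1-\omega)^t|\eta^\circ|+C\max_{S\ \mathrm{admissible}}\big|[\mathcal T_\lambda\{\eta^\circ+\alpha\Psi(\eta^\circ)\}-\eta^\circ]_S\big|.
$$

We shall apply Lemma 4 at points where the functional part of $\Psi$ vanishes. This keeps most of the slope error out of the bound for $\gamma$.

Let $F$ be either $\emptyset$ or $S_0$, and let $P$ project onto the columns of $Z_F$. Define
$$
\Omega=\Xi^{\mathrm T}(I-P)\Xi/n,\qquad\hat\Omega=\Xi_1^{\mathrm T}(I-P)\Xi_2/n,
$$
$$
\theta^F=\theta^*+\hat\Omega^{-1}\Xi_1^{\mathrm T}(I-P)(u+\rho)/n,\qquad\zeta=u+\rho-\Xi_2(\theta^F-\theta^*).
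$$
Let $\gamma^F$ agree with $\gamma_0$ outside $F$, with
$$
(\gamma^F-\gamma_0)_F=(Z_F^{\mathrm T}Z_F)^{-1}Z_F^{\mathrm T}\zeta. \tag{6}
$$
By (5), the point $\eta^F=(\theta^F,\gamma^F)$ has residual $Y-D_2\eta^F=(I-P)\zeta$. The definition of $\theta^F$ then gives
$$
\Psi(\eta^F)=\big(0,\;Z^{\mathrm T}(I-P)\zeta/n\big). \tag{7}
$$

**Lemma 5.** *The matrix $\hat\Omega$ is invertible with probability tending to one, and*
$$
|\theta^F-\theta^*|^2=O_p\{s(1+\chi)/n+\delta^2\}. \tag{8}
$$
*Let $\mathcal B\subset\mathcal Y$ be an $\mathcal F$-measurable set of at most $B$ vectors, each with $|y|^2\le C/n$. Then*
$$
\max_{y\in\mathcal B}(y^{\mathrm T}\zeta)^2=O_p\left[\frac{\log(2B)}n+\delta^2+\frac\chi n\Big\{1+E_G\max_{y\in\mathcal B}(y^{\mathrm T}\Xi\Omega^{-1}G)^2\Big\}\right].
$$

## 6. Proof of lemmas

We use the following standard facts (Vershynin, 2018, Ch. 2, 4 and 6). The squared $\psi_2$-norm of a sum of independent centred variables is at most an absolute constant times the sum of their squared norms. The maximum magnitude of $B$ variables with $\psi_2$-norm at most one has second moment $O\{\log(2B)\}$. The unit sphere in $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points, and maximizing over such nets gives Euclidean and operator norms within a factor of two. Finally, the expected seminorm of a sum of independent centred vectors is at most $C$ times that of the same sum with independent standard normal multipliers; we call this symmetrization.

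*Proof of Lemma 1.* Suppress $j$. Write $\Pi=\Pi_M$, $A=\Pi K\Pi$, $\Delta=\hat K-K$, $\mu=s^{-a}$ and $\bar\delta=\delta^{\kappa/(\kappa+1)}$. Then
$$
M^{-\kappa}\le\bar\delta,\qquad Mn^{-1/2}\le2\bar\delta,\qquad\bar\delta\le\mu s^{-1/4}.
$$

Given $X_i$, the functions $\hat X_i^{(1)}$ and $\hat X_i^{(2)}$ are independent with mean $\Pi X_i$. Also, $E(\langle\hat X_i^{(v)},f\rangle^2\mid X_i)\le C\sigma_i^2\|f\|^2$ for every $f$. Summing over orthonormal bases bounds the conditional means of $\|\hat X_i^{(v)}\|^2$ and $\|K^{1/2}\hat X_i^{(v)}\|^2$ by $C\sigma_i^2M$ and $C\sigma_i^2$. Hence $E(\hat K)=A$ and, for every $k$,
$$
E\|\hat K-A\|^2_{\rm HS}\le CM^2/n,\qquad E\|K^{1/2}(\hat K-A)\phi_k\|^2\le C/n, \tag{9}
$$
where HS denotes the Hilbert–Schmidt norm. Moreover, $K-A=(I-\Pi)K+\Pi K(I-\Pi)$, and (A2) gives $\|K^{1/2}(I-\Pi)K^{1/2}\|\le C\bar\delta^2$. Therefore
$$
\|K-A\|\le C\bar\delta,\qquad\|K^{1/2}(K-A)K^{1/2}\|\le C\bar\delta^2. \tag{10}
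$$

Thus $\|\Delta\|=O_p(\bar\delta)=o_p(\mu)$, and we may assume that $\|\Delta\|\le\mu/(3C_0)$. Weyl's inequality gives $\hat w_s\ge2\mu/(3C_0)$. For $f=f(\theta)$ we have $\langle f,\hat Kf\rangle=|\theta|^2$, $\|f\|^2\le|\theta|^2/\hat w_s$ and $|\langle f,\Delta f\rangle|\le|\theta|^2/2$. This proves (a).

Let $\hat{\mathcal V}$ be the span of $\hat\phi_1,\ldots,\hat\phi_s$, and let $Q$ project onto its orthogonal complement. Weyl's inequality also gives $\|Q\hat K\|\le2C_0\mu$, so that $\|K^{1/2}Q\|^2\le3C_0\mu$. The seminorm $\operatorname{dist}(f)=\inf_{g\in\hat{\mathcal V}}\|f-g\|_K$ is therefore bounded both by $\|f\|_K$ and by $C\mu^{1/2}\|Qf\|$.

Call $k$ *leading* if $w_k\ge4C_0\mu$. For such $k$, the inverse of $w_kI-\hat K$ on the range of $Q$ has norm at most $2/w_k$. Apply $Q$ and $Q\hat K$ to the identity $(w_kI-\hat K)\phi_k=-\Delta\phi_k$. This gives
$$
\|Q\phi_k\|\le\frac{2\|\Delta\|}{w_k},\qquad\|Q\hat K\phi_k\|\le\frac2{w_k}\big(C\mu^{1/2}\|K^{1/2}\Delta\phi_k\|+\|\Delta\|^2\big). \tag{11}
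$$
Since $w_k\phi_k=\hat K\phi_k-\Delta\phi_k$, it follows from (10) and (11) that
$$
\operatorname{dist}(\phi_k)\le Cw_k^{-1}\|K^{1/2}(\hat K-A)\phi_k\|+Cw_k^{-3/2}(\bar\delta^2+\|\Delta\|^2).
$$
If $\kappa=1$, then $\bar\delta^2=\delta$. If $\kappa=2$, then $\bar\delta^2=\delta\bar\delta^{1/2}\le\delta w_k^{1/2}$. By (A3), $\sum_k|b_k|w_k^{-(4-\kappa)/2}\le C$. Together with (9), these facts show that the sum of $|b_k|\operatorname{dist}(\phi_k)$ over leading $k$ is $O_p(\delta)$.

All other indices exceed $cs$. Their contribution to $\beta$ has squared $K$-norm $O(s^{-h})$ and squared $L^2$-norm $O(s^{a-h})$. Hence $\operatorname{dist}(\beta)=O_p(\delta)$ and, by (11), $\|Q\beta\|^2=O_p(\bar\delta^2+s^{a-h})$.

Let $\beta^*=f(\theta^*)$ be the projection of $\beta$ onto $\hat{\mathcal V}$ in the $K$-inner product. It remains to bound $\|\beta^*\|_\infty$. The function $\beta^*-(I-Q)\beta$ is the corresponding projection of $Q\beta$. By (a), its $L^2$-norm is at most $C\mu^{-1/2}\|Q\beta\|_K\le C\|Q\beta\|$. Every $f\in\mathcal V_M$ satisfies $\|f\|_\infty^2\le4M\|f\|^2$, so
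$$
\|\beta^*-\Pi\beta\|_\infty^2\le4M\|\beta^*-\beta\|^2=O_p\{M(\bar\delta^2+s^{a-h})\}=o_p(1).
$$
The same inequality on each subinterval gives $\|\Pi\beta\|_\infty\le2\|\beta\|_\infty$. Finally, $\beta(t)^2\le(\sum_kb_k^2/w_k)E\{X_i(t)^2\}\le C$ almost everywhere. This proves (b). $\square$

*Proof of Lemma 2.* Condition on subjects $n+1,\ldots,2n$, on the event in Lemma 1(a). By (B2), the entries $V_i$ of $Dx$ satisfy $\|V_i\|^2_{\psi_2}\le2C_0$ for every unit vector $x$. The eigenvalues of $E(D_S^{\mathrm T}D_S/n)$ lie in $[1/(2C_0),2C_0]$, so $\|I-\alpha E(D_S^{\mathrm T}D_S/n)\|\le1-4\omega$.

Let $\mathcal N$ be the union, over admissible $S$, of $1/4$-nets of the unit vectors supported on $S$. Then
$$
\log|\mathcal N|\le C(r+\Lambda)=o(n/\log n).
$$
Bernstein's inequality for $\sum_iV_i^2$ and a union bound over $\mathcal N$ prove (a).

The first two assertions of (b) follow from (B1). For the third, put $\bar\sigma_i^2=\sigma_i^2\wedge(C\log n)$ and $t=c/\log n$. For small $c$, Hölder's inequality gives
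$$
E\exp(t\bar\sigma_i^2V_i^2)\le1+tE\{\sigma_i^2V_i^2\exp(t\bar\sigma_i^2V_i^2)\}\le1+Ct.
$$
Thus $\mathrm{pr}\{\sum_i\bar\sigma_i^2V_i^2>(C+1)n\}\le e^{-tn}$. A union bound over $\mathcal N$ gives $\sum_i\sigma_i^2(Dx)_i^2\le Cn|x|^2$ for all $x$ with admissible support. Part (a) then yields the assertion.

For (c), each unit vector $x$ satisfies $\mathrm{pr}(|Zx|^2>2C_0n)\le2^ne^{-2n}$. The required nets have total log-cardinality $O\{r^3\log(ep)\}=o(n)$. $\square$

*Proof of Lemma 3.* We first record the properties of the sampling noise. Given $\mathcal F$, the $2n$ vectors $N_{vi}$ are independent and centred. The variable $U^{(v)}_{ij}(f)-\langle X_{ij},f\rangle$ averages at least $m/3$ independent centred terms. Each term has second moment at most $C\sigma_i^2\|f\|^2$, fourth moment at most $C\sigma_i^4\|f\|^2_\infty\|f\|^2$, and $\psi_2$-norm at most $C\sigma_i\|f\|_\infty$. By Lemma 1, conditionally on $\mathcal F$ and for unit $x$,
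$$
\begin{gathered}
E(x^{\mathrm T}N_{vi})^2\le C\sigma_i^2\chi,\qquad E|N_{vi}|^4\le C\sigma_i^4r^2M\chi^2,\\
\|x^{\mathrm T}N_{vi}\|^2_{\psi_2}\le C\sigma_i^2Ms^a,\qquad\|u_i\|_{\psi_2}\le C\sigma_i.
\end{gathered} \tag{12}
$$

Put $\Sigma_y=\sum_iy_i^2N_{vi}N_{vi}^{\mathrm T}$. Bounding its deviation from its conditional mean in Hilbert–Schmidt norm gives
$$
E(\|\Sigma_y\|\mid\mathcal F,y)\le C\chi\sum_i\sigma_i^2y_i^2+C\chi\Big(r^2M\sum_i\sigma_i^4y_i^4\Big)^{1/2}=O_p(n\chi),
$$
because $r^2M\le Cn^{1/2}$ by (4). Taking $y=(1,\ldots,1)^{\mathrm T}$ proves the first assertion.

By symmetrization,
$$
E\{\Phi(N_v^{\mathrm T}y)\mid\mathcal F,y\}\le CE\{\Phi(\Sigma_y^{1/2}G)\mid\mathcal F,y\}.
$$
Adding an independent centred normal vector with covariance $\|\Sigma_y\|I-\Sigma_y$ cannot decrease an expected seminorm, by Jensen's inequality. The right side is therefore at most $CE(\|\Sigma_y\|^{1/2}\mid\mathcal F,y)E_G\Phi(G)$. Markov's inequality completes the proof. $\square$

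*Proof of Lemma 4.* For $x\in\mathcal N$, write $Dx=y'+y''$, where $y''$ retains the entries whose squares exceed $4C_0\log(2n)$. Then $E\exp\{(y_i'')^2/(4C_0)\}\le1+1/n$. A union bound gives $\max_{x\in\mathcal N}|y''|^2=O_p(r+\Lambda)$. By Lemma 3,
$$
\max_{x\in\mathcal N}|N_v^{\mathrm T}y''|^2=O_p\{n\chi(r+\Lambda)\}.
$$

For $y'$, let $x'$ range over a $1/4$-net of the unit sphere in $\mathbb R^r$, and symmetrize given $\mathcal F$. Given also $N_v$, the symmetrized version of $\sum_iy_i'x'^{\mathrm T}N_{vi}$ is normal with variance at most $C\|N_v\|^2\log n$. There are at most $\exp\{C(r+\Lambda)\}$ pairs $(x,x')$. Combining the two parts and using (4),
$$
\max_S\|N_v^{\mathrm T}D_S/n\|^2=O_p\{\chi(r+\Lambda)(\log n)/n\}=o_p(1).
$$
Also, $\|N_1^{\mathrm T}N_2/n\|^2=O_p(r^2\chi^2/n)=o_p(1)$ by (12) and (4). Lemma 2(a) now gives the first assertion.

Put $\tilde\eta=\mathcal T_\lambda\{\eta^{(t-1)}+\alpha\Psi(\eta^{(t-1)})\}$. Choose an admissible $S$ containing the supports of $\eta^{(t-1)}$, $\eta^{(t)}$ and $\eta^\circ$. Let $J$ be the part of the support of $\eta^\circ$ discarded by $\mathcal H$.

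If $J$ is nonempty, at least $\ell q-(q-|J|)\ge\ell|J|$ retained scalar entries lie outside the support of $\eta^\circ$. Each is at least as large in magnitude as every entry of $\tilde\eta_J$. Hence $|\tilde\eta_J|^2\le\ell^{-1}|(\tilde\eta-\eta^\circ)_S|^2$, and in all cases
$$
|\eta^{(t)}-\eta^\circ|\le|(\tilde\eta-\eta^\circ)_S|+|\tilde\eta_J|\le(1+\omega)|(\tilde\eta-\eta^\circ)_S|.
$$
The map $\mathcal T_\lambda$ is $(1+\omega)$-Lipschitz in each coordinate, and $\Psi(\eta)-\Psi(\eta^\circ)=-\hat\Gamma(\eta-\eta^\circ)$. Thus
$$
|(\tilde\eta-\eta^\circ)_S|\le(1+\omega)(1-3\omega)|\eta^{(t-1)}-\eta^\circ|+\big|[\mathcal T_\lambda\{\eta^\circ+\alpha\Psi(\eta^\circ)\}-\eta^\circ]_S\big|.
$$
Since $(1+\omega)^2(1-3\omega)\le1-\omega$, iteration proves the result. $\square$

*Proof of Lemma 5.* The matrix $\Omega$ is a Schur complement of a matrix in Lemma 2(a), so its eigenvalues lie in $[c,C]$. Since $I-P$ is a projection,
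$$
\sum_{i,i'}(I-P)_{ii'}^2\sigma_i^2\sigma_{i'}^2\le\sum_i\sigma_i^4\le Cn. \tag{13}
$$
Expand
$$
n(\hat\Omega-\Omega)=N_1^{\mathrm T}(I-P)\Xi+\Xi^{\mathrm T}(I-P)N_2+N_1^{\mathrm T}(I-P)N_2.
$$
Given $\mathcal F$, the first two terms have mean squared Hilbert–Schmidt norm at most $Cnr^2\chi\log n$. By (13), the corresponding bound for the third is $Cnr^2\chi^2$. It follows from (4) that
$$
\|\hat\Omega-\Omega\|^2=o_p(1/r). \tag{14}
$$

Write $\Xi_1^{\mathrm T}(I-P)(u+\rho)/n=\vartheta_0+\vartheta_1+\vartheta_2$, where
$$
\vartheta_0=\Xi^{\mathrm T}(I-P)u/n,\quad\vartheta_1=N_1^{\mathrm T}(I-P)u/n,\quad\vartheta_2=(\Xi+N_1)^{\mathrm T}(I-P)\rho/n.
$$
Given $\mathcal F$, the $u_i$ are independent and centred. By (12) and Lemma 2(b), every $\mathcal F$-measurable $y\in\mathcal Y$ satisfies, conditionally,
$$
\|y^{\mathrm T}u\|_{\psi_2}\le C|y|. \tag{15}
$$
In particular, $|\vartheta_0|^2=O_p(r/n)$.

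The vector $(I-P)u$ is independent of $N_1$ given $\mathcal F$. Its entries have conditional $\psi_2$-norm $O\{(\log n)^{1/2}\}$, and (13) bounds its weighted sum of squares. Lemma 3 therefore applies to $\vartheta_1$, and gives $|\vartheta_1|^2=O_p(r\chi/n)$. As $\rho$ is $\mathcal F$-measurable,
$$
|\vartheta_2|^2=O_p[\delta^2\{1+r\chi(\log n)/n\}]=O_p(\delta^2).
$$
With (14), these bounds prove (8), and also
$$
|\theta^F-\theta^*-\Omega^{-1}(\vartheta_0+\vartheta_1)|^2=O_p\{(1+\chi)/n+\delta^2\}.
$$

For $y\in\mathcal B$ we have $|\Xi^{\mathrm T}y|\le C$ and $(y^{\mathrm T}\rho)^2\le C|\rho|^2/n$. Hence, uniformly over $\mathcal B$,
$$
y^{\mathrm T}\zeta=\tilde y^{\mathrm T}u-y^{\mathrm T}\Xi\Omega^{-1}\vartheta_1-y^{\mathrm T}N_2(\theta^F-\theta^*)+O_p[\{(1+\chi)/n+\delta^2\}^{1/2}],
$$
where $\tilde y=y-(I-P)\Xi\Omega^{-1}\Xi^{\mathrm T}y/n$. We bound the three terms in turn.

The vector $\tilde y$ is a difference of two elements of $\mathcal Y$ with squared norms $O(1/n)$. By (15), $\max_{\mathcal B}(\tilde y^{\mathrm T}u)^2=O_p\{\log(2B)/n\}$.

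For the second term, apply Lemma 3 with $\Phi(x)=\max_{\mathcal B}|y^{\mathrm T}\Xi\Omega^{-1}x|$.

For the third term, (12), Lemma 2(b) and a net in $\mathbb R^r$ give
$$
\max_{\mathcal B}|N_2^{\mathrm T}y|^2=O_p\{Ms^a(r+\log B)/n\}=O_p\{Ms^{a+1}\log(2B)/n\}.
$$
By (8), $|\theta^F-\theta^*|^2=O_p(s^{a+1-h})$. The product is $O_p\{\log(2B)/n\}$, by the last inequality in (4). $\square$

## 7. Proofs of main theorems

For real $x\ge1$, put $H(x)=\Lambda(q\wedge x,p\wedge x)$. This function is nondecreasing, and $1\le H(x)\le x$. For finite $m$, let $\psi_n=\{H(k_n)/(nm)\}^{h/(h+a)}$ be the second term of (2), and put
$$
s_*=\psi_n^{-1/h}=k_n\{k_n/H(k_n)\}^{1/(h+a)}\ge k_n.
$$
If $q\ge k_n$, then $s_*=k_n$. Otherwise $H(k_n)\ge q$, so $s_*/q\le(k_n/q)^2$. In both cases
$$
H(k_n)\le H(s_*)\le2H(k_n),\qquad s_*^aH(k_n)/(nm)=\psi_n. \tag{16}
$$
When $m=\infty$, we have $\chi=0$ and these relations are not needed.

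*Proof of Theorem 1.* We have $R_n\to0$, so $s\to\infty$ and $\delta^2\le CR_n$. Also, $s^h\le n/\Lambda\le n/\log(ep)$. By (16),
$$
\chi H(s)/n\le2R_n. \tag{17}
$$
Since $\chi\le(n/\Lambda)^{1/3}$, condition (A4) gives $\chi\Lambda(\log n)/n\le(\log n)^{-1/3}$. All five lemmas therefore apply.

Take $F=\emptyset$ and $\eta^\circ=\eta^F$ in Lemma 4. The scalar part of $\eta^F$ is $\gamma_0$, the map $\mathcal T_0$ is the identity, and $|\eta^F|=O_p(n)$. By (7),
$$
|\hat\gamma-\gamma_0|\le o_p(n^{-1})+C\max_{|J|\le3\ell q}|Z_J^{\mathrm T}\zeta|/n.
$$
Apply Lemma 5 to the vectors $Zx/n$, where $x$ ranges over nets of the unit vectors with at most $3\ell q$ nonzero entries. Here $\log(2B)\le C\Lambda$. Let $a_l^{\mathrm T}$ be the rows of $Z^{\mathrm T}(I-P)\Xi\Omega^{-1}/n$. In view of (17), it suffices to prove that
$$
E_G\max_{|J|\le3\ell q}\sum_{l\in J}(a_l^{\mathrm T}G)^2\le CH(s). \tag{18}
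$$

If $q\ge s$, Lemma 2(a) bounds the left side by $CE|G|^2\le Cs=CH(s)$.

Suppose that $q<s$. By Lemma 2(c), any matrix formed from at most $r^3$ of the rows $a_l^{\mathrm T}$ has operator norm at most $C$. Its rank is at most $r$, so its squared Hilbert–Schmidt norm is at most $Cr$. After ordering the rows by decreasing norm, we obtain
$$
|a_{(l)}|^2\le C_1\min(1,r/l)\quad(l\le r^3),\qquad|a_{(l)}|^2\le C_1/r^2\quad(l>r^3). \tag{19}
$$
The rows with $l>r^3$ contribute at most $Cqr^{-2}E|G|^2\le Cq$ to (18).

For the other rows, put $L=\log\{e(p\wedge r)/q\}\ge1$ and $t=4C_1L$. The normal tail bound gives
$$
E\{(a_{(l)}^{\mathrm T}G)^2-t\}_+\le4|a_{(l)}|^2\exp\{-t/(2|a_{(l)}|^2)\}\le4C_1e^{-L}e^{-l/r}.
$$
Their contribution is thus at most
$$
3\ell qt+4C_1e^{-L}(p\wedge r)\le CqL\le CH(s).
$$
This proves (18) and the theorem. $\square$

*Proof of Theorem 2.* Now $s\to\infty$, $\delta^2\le C\tau_n^2$ and $s^h\log(ep)\le n$. For finite $m$, the choice of $s$ also gives
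$$
(\chi/n)\log\{e(p\wedge k_n)\}\le\tau_n^2,\qquad\chi/n\le(nm)^{-h/(h+a)}. \tag{20}
$$
Condition (A5) therefore allows us to use Lemma 4.

Take $F=S_0$. For $l\in F$, let $y_l$ be the corresponding column of $Z_F(Z_F^{\mathrm T}Z_F)^{-1}$. For $l\notin F$, let $y_l$ be the $l$th column of $(I-P)Z/n$. These $p$ vectors lie in $\mathcal Y$ and have squared norms $O(1/n)$.

All the vectors $\Omega^{-1}\Xi^{\mathrm T}y_l$ have bounded norm. Those with $l\notin F$ satisfy (19), by the same argument as before. Hence all but at most $q+r^3$ of them have squared norm at most $C/r^2$, and
$$
E_G\max_l(y_l^{\mathrm T}\Xi\Omega^{-1}G)^2\le C\log[2\{p\wedge(q+r^3)\}]+C/r\le C\log\{e(p\wedge k_n)\}.
$$
The last step uses $q+r^3\le Cn\le Ck_n^{h+a+1}$. Lemma 5, together with (6), (7) and (20), now gives
$$
\|\gamma^F-\gamma_0\|_\infty+\|\Psi(\eta^F)\|_\infty=O_p(\tau_n)=o_p(\lambda_n).
$$

With probability tending to one, the entries of $\gamma^F$ in $F$ therefore have the correct signs and magnitudes at least $(1+\omega^{-1})\lambda_n$. The map $\mathcal T_{\lambda_n}$ leaves such entries unchanged. The vector $\alpha\Psi(\eta^F)$ vanishes in the functional coordinates and on $F$, and its other entries are at most $\lambda_n/2$ in magnitude. Consequently
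$$
\mathcal T_{\lambda_n}\{\eta^F+\alpha\Psi(\eta^F)\}=\eta^F.
$$
Lemma 4 yields $|\eta^{(t)}-\eta^F|=o_p(n^{-1})$ for $t=t_n-1$ and $t=t_n$. In particular, $\hat\gamma$ has the correct signs on $F$.

For $l\notin F$, choose an admissible set containing $l$ and the supports of $\eta^{(t_n-1)}$ and $\eta^F$. The first assertion of Lemma 4 shows that the $l$th scalar entry before the last thresholding step has magnitude at most
$$
\lambda_n/2+|\eta^{(t_n-1)}-\eta^F|<\lambda_n.
$$
All these entries are set to zero. $\square$

*Proof of Theorem 3.* We begin with a testing bound. Suppose that $\gamma_0$ is supported on $q'$ disjoint groups of coordinates. In each group it takes, independently and uniformly, one of $L\ge2$ values, each a signed coordinate vector of length $\tau$. Put $\varrho^2=q'\tau^2$. Suppose also that every resulting law of the data has Kullback–Leibler divergence at most $(q'\log L)/4$ from one common law. We claim that, under this prior,
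$$
\mathrm{pr}(|\tilde\gamma-\gamma_0|^2\ge\varrho^2/160)\ge1/80. \tag{21}
$$

Indeed, the mutual information between $\gamma_0$ and the data is at most $(q'\log L)/4$. By independence, it is at least the sum of the informations about the individual groups. At least half the groups thus have information at most $(\log L)/2$. For such a group, Fano's inequality shows that the error probability $\pi$ of any decoder satisfies
$$
-\pi\log\pi-(1-\pi)\log(1-\pi)+\pi\log L\ge(\log L)/2.
$$
This forces $\pi>1/20$.

Decode each group by the value nearest to $\tilde\gamma$. The expected fraction of errors is at least $1/40$, so the fraction is at least $1/80$ with probability at least $1/80$. Each error costs at least $\tau^2/2$ in squared loss, which proves (21). If $q'=1$ and only positive signs are used, the same argument shows that every selector fails with probability at least $1/20$.

In the two constructions below, all errors are standard normal. The curves are independent copies of
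$$
X=\sum_{k\ge1}k^{-a/2}G_k\phi_k,\qquad\phi_1=1,\qquad\phi_k(t)=2^{1/2}\cos\{(k-1)\pi t\}\quad(k\ge2),
$$
where the $G_k$ are independent standard normal variables. Condition (A1) is immediate. Since $a\ge2\kappa$, the $\kappa$th derivative of $K^{1/2}f$ has norm at most $C\|f\|$, so Poincaré's inequality on each subinterval gives (A2). Also, $E\{X(t)-X(t')\}^2\le C|t-t'|$. Thus $X$ has continuous paths, and (B1) follows from Fernique's theorem.

*The first term of (2).* Let $z_i\sim N(0,I_p)$ be independent of the curves, and let every $\beta_j$ be zero. Use $q$ groups of $\lfloor p/q\rfloor$ coordinates, so that $L=2\lfloor p/q\rfloor$. The divergence from the law with $\gamma_0=0$ is $n\varrho^2$. Hence (21) holds with $\varrho^2=q\log L/(4n)\ge c\Lambda/n$.

*The second term of (2).* Let $m<\infty$, $s=\lceil s_*\rceil$ and $q'=q\wedge s$. Let $g$ be the largest power of two not exceeding $s/q'$, and put $g'=g\wedge\lfloor p/q'\rfloor$. Use $q'$ groups of $g'$ scalar covariates. Then $L=2g'\ge\max\{2,(p\wedge s)/q'\}$, so
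$$
q'\log L\ge cH(s)\ge cH(k_n). \tag{22}
$$

Assign to each group its own block of $g$ indices in $\{s+1,\ldots,2s\}$. Form a $q'g'\times s$ matrix $O$, with columns indexed by this set, as follows. For each group, place $g'$ rows of a Hadamard matrix of order $g$, divided by $g^{1/2}$, in the columns of its block. All other entries are zero, and $OO^{\mathrm T}=I$.

Let $\bar G=(G_{s+1},\ldots,G_{2s})^{\mathrm T}$ contain scores of the first curve, and let $G'\sim N(0,I_{q'g'})$ be independent of the curves. Take the grouped covariates to be $2^{-1/2}(G'+O\bar G)$, and the remaining covariates to be independent standard normal variables. Then $\mathrm{cov}(z_i)=I$. The joint covariance of $z_i$ and the standardized scores has spectrum in $[1-2^{-1/2},1+2^{-1/2}]$, so (B2) holds.

Write $\gamma$ for the grouped part of $\gamma_0$. Set $\beta_j=0$ for $j>1$ and
$$
\beta_1=-2^{1/2}\sum_{k=s+1}^{2s}(O^{\mathrm T}\gamma)_k\,k^{a/2}\phi_k.
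$$
Each group has one nonzero coefficient, so $\|O^{\mathrm T}\gamma\|_\infty=\tau g^{-1/2}\le(2/s)^{1/2}\varrho$. Condition (A3) therefore holds whenever
$$
\varrho^2\le2^{-h-3}s^{-h}. \tag{23}
$$

With this slope, the response of a subject is
$$
Y=\gamma^{\mathrm T}V+\epsilon,\qquad V=2^{-1/2}(G'-O\bar G).
$$
The vector $V$ is standard normal and independent of the scalar covariates $z$. The law of $(Y,z)$ is thus the same for all the alternatives, and only the curve measurements can distinguish them.

Let $T,W\in\mathbb R^m$ be the times and measurements of the first curve. The other curves carry no information, and the law of $(z,T,W)$ does not depend on $\gamma$. Put
$$
c_\gamma(t)=\mathrm{cov}\{\gamma^{\mathrm T}V,X(t)\}=-2^{-1/2}\sum_{k=s+1}^{2s}(O^{\mathrm T}\gamma)_kk^{-a/2}\phi_k(t).
$$
Given $(z,T,W)$, the response is normal with some mean $\mu$ and variance $1+\varrho^2-v$. Here $v=E(\mu^2\mid T)\le\varrho^2$. Since $V$ is independent of $z$ and $\mathrm{cov}(W\mid z,T)\ge I$, we have $v\le\sum_lc_\gamma(T_l)^2$. Hence
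$$
E(v)\le m\varrho^2s^{-a}/2.
$$

Take as the common law the one under which $Y\sim N(0,1+\varrho^2)$ is independent of the other observations. The divergence for one subject is
$$
E\left\{\frac{\mu^2-v}{2(1+\varrho^2)}-\frac12\log\Big(1-\frac v{1+\varrho^2}\Big)\right\}\le E\left\{\frac{v}{2(1+\varrho^2-v)}\right\}\le\frac{E(v)}2.
$$
For $2n$ subjects it is therefore at most $nm\varrho^2s^{-a}/2$.

Choose $\varrho^2=c'\psi_n$. By (16), the divergence is at most $c'H(k_n)/2$. For small $c'$, this is below $(q'\log L)/4$ by (22), and (23) holds because $s\le2s_*$. Thus (21) applies. Using the construction that corresponds to the larger term of (2) proves (a).

For (b), repeat both constructions with $q=1$ and positive signs only. In the first, $L=p\ge2$. In the second, $s\ge2$ and $L=g\wedge p\ge\max\{2,(p\wedge s)/2\}$. In both cases $\log L$ has the same order as before. One of the constructions therefore has $\tau\ge c\tau_n$, and the testing bound proves (b). $\square$

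*Proof of Corollary 1.* By Theorem 2, the refitted estimators coincide, with probability tending to one, with those computed from the fixed set $S_0$.

Part (a) is trivial if $S_0$ is empty. Otherwise it follows from Theorem 1 with $p$ and $q$ replaced by $|S_0|$, since $R_n(x,x)$ increases with $x$.

For (b), equation (7) shows that the solution is $\eta^F$ with $F=S_0$. It is unique when $\hat\Omega$ and $Z_F^{\mathrm T}Z_F$ are invertible. The stated truncation satisfies $s(1+\chi)/n\le2s^{-h}\le Cr_n^2$. The rate then follows from (8) and Lemma 1.

Part (c) follows from (b) and Lemma 1(a). $\square$
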